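# Separating Muon from Adam When Second Moments Dominate: Lower Bounds for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

From an isotropic initialization $\alpha I$, exact-polar Muon factorizes a positive semidefinite matrix to relative error $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, whatever the condition number $\kappa$. The known same-instance separation from Adam has order $\sqrt\kappa$. It needs a local initialization and a stabilizer that dominates Adam's second moments. Removing either requirement was left open, and we remove both.

Our main theorem shows that full-batch Adam with $\beta_1^2<\beta_2$ needs $\kappa^{1-o(1)}$ iterations, with probability $0.99$, to reach an accuracy that Muon reaches in $O(\log\kappa)$. The instance can be $2\times2$. The theorem assumes that $\alpha$ is polynomially small in $\kappa$ and that the stabilizer is at most $\alpha^2$. It also assumes bounded learning rates that grow by at most a constant factor per step, do not recover after falling below $\kappa^{-3}$, and carry random multiplicative perturbations of any fixed size. The proof rests on an edge-of-stability bound for Adam's effective stepsize.

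For arbitrary positive learning rates and zero stabilizer, we construct $d$-dimensional targets with $\kappa=4$ on which Adam needs $\Omega(\log d)$ iterations from $\alpha I$ to reach constant error. Finally, we extend the local $\sqrt\kappa\log(1/\varepsilon)$ separation, for arbitrary capped rates and $\beta_2>0$, to instances where second moments dominate in every entry.

## 1 Introduction

Muon (Jordan et al., 2024) and Adam (Kingma & Ba, 2015) both normalize their updates. Muon normalizes singular values, and Adam normalizes entries. Reports that Muon trains language models more efficiently (Liu et al., 2025) have raised the question of what the first normalization achieves that the second cannot. A convincing answer should compare the two methods on one instance, from one starting point, with both normalizations active. We give such comparisons for matrix factorization.

### 1.1 The two algorithms and prior theory

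For a positive semidefinite target $M\in\mathbb R^{d\times d}$, consider

$$\operatorname*{minimize}_{U\in\mathbb R^{d\times k}}\quad f(U)=\tfrac14\|UU^\top-M\|_F^2,\qquad G_t:=\nabla f(U_t)=(U_tU_t^\top-M)U_t. \tag{1}$$

Muon with momentum $\mu\in[0,1)$ iterates $B_t=\mu B_{t-1}+G_t$ and $U_{t+1}=U_t-\eta_t\,\mathsf{msign}(B_t)$. Here $B_{-1}=0$ and $\mathsf{msign}$ is the partial polar factor.

To describe Adam, associate with a scalar history $x=(x_0,x_1,\dots)$ the quantities

$$\widehat m_t(x)=\frac{\sum_{j=0}^t\beta_1^jx_{t-j}}{\sum_{j=0}^t\beta_1^j},\qquad \|x\|_t^2=\frac{\sum_{j=0}^t\beta_2^jx_{t-j}^2}{\sum_{j=0}^t\beta_2^j},\qquad \psi_t(x)=\frac{\widehat m_t(x)}{\|x\|_t+\epsilon_{\rm A}}. \tag{2}$$

The stabilizer is $\epsilon_{\rm A}\ge0$, and we set $0/0=0$. Bias-corrected full-batch Adam, with zero initial moments and no weight decay, is

$$U_{t+1}=U_t-\gamma_t\Psi_t, \tag{3}$$

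where each entry of $\Psi_t$ is $\psi_t$ applied to that entry's gradient history. The case $\beta_1=0$ is bias-corrected RMSprop, and $\beta_1=\beta_2=\epsilon_{\rm A}=0$ is SignGD.

Our starting point is the following guarantee.

**Fact 1** (Anonymous, 2026, Theorem 1(a)). *For every $\mu\in[0,1)$ there are $C_\mu$ and $\rho_\mu<1$ with the following property. Let $\|M\|=1$, $OO^\top=I_d$, $0<\alpha\le1$ and $U_0=\alpha O$. Run Muon with $\eta_t=2(1-\rho_\mu)c_t\rho_\mu^t$, where the $c_t$ are independent and uniform on $[1,2]$. Then almost surely $\|U_tU_t^\top-M\|\le C_\mu\rho_\mu^t$ for all $t$.*

The same paper gives two lower bounds that cover Adam on (1). The construction behind its Theorem 2 also obstructs polar updates. Its Proposition 6 is a same-instance separation of order $\sqrt\kappa\log(1/\varepsilon)$, but it starts so close to a solution that $\epsilon_{\rm A}$ dominates every denominator in (2). Adam then behaves like gradient descent (GD) with momentum. Section 3 of that paper asks whether the separation extends to dominant second moments, or to isotropic initializations such as those in Fact 1.

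The closest other result is a lower bound of Ma et al. (2026) for SignGD with nonincreasing rates on a $2\times2$ instance. It is linear in $\kappa$, and its local initialization is selected after the schedule.

### 1.2 This paper: Adam with active normalization

We answer both parts of the question.

- *Isotropic initialization.* Under the schedule, scale and stabilizer conditions of Theorem 1, Adam's iterates remain nearly rank one for $\kappa^{1-o(1)}$ iterations. This raises the exponent of the separation from $1/2$ to $1$. Theorem 2 allows all positive learning rates and every $\alpha\in(0,1]$. It shows that Adam with zero stabilizer has no dimension-free iteration bound. Proposition 1 gives a weaker bound for random frames.
- *Local initialization.* Proposition 2 retains the rate, the dimension and the arbitrary capped learning rates of the earlier separation. It makes the second moments exceed the stabilizer by any prescribed factor.

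| initialization | Adam's rates | stabilizer | Adam, lower bound | Muon, upper bound | result |
|---|---|---|---|---|---|
| local | capped | dominant | $\sqrt\kappa\log\frac1\varepsilon$ | $\log\frac\kappa\varepsilon$ | Anonymous (2026) |
| $\alpha I$, $\alpha$ polynomially small | Definition 1 | $\le\alpha^2$ | $\kappa^{1-o(1)}$ | $\log\kappa$ | Theorem 1 |
| $\alpha I$, any $\alpha\le1$ | any positive | $0$ | $\log d$ | $1$ | Theorem 2 |
| local | capped | dominated | $\sqrt\kappa\log\frac1\varepsilon$ | $\log\frac\kappa\varepsilon$ | Proposition 2 |

Table 1: Orders of iteration counts. Within each row, the two methods share the target, the initialization and the accuracy.

Appendix A discusses further related work.

### 1.3 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The matrix $P=\mathbf 1\mathbf 1^\top/d$ projects onto constant vectors. When $\beta_1^2<\beta_2<1$, put

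$$C_\beta=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

When $\beta_1=\beta_2=0$, put $C_\beta=1$.

## 2 Main results: two initializations

### 2.1 Isotropic initialization

The first target is

$$M_\kappa=P+\kappa^{-1}(I-P), \tag{4}$$

which has norm one and condition number $\kappa$.

#### 2.1.1 Lower bounds for Adam

**Definition 1** (Admissible schedules). Fix $\omega\in(0,1]$, $\Gamma>0$ and $L\ge1$. A schedule is *admissible* if $\gamma_t=(1+\omega\xi_t)h_t$, where the $\xi_t$ are independent and uniform on $[0,1]$. The base rate $h_t>0$ may be any measurable function of the instance and of $\xi_0,\dots,\xi_{t-1}$, subject to two conditions:

- (S1) $h_t\le\Gamma$ and $h_{t+1}\le Lh_t$;
- (S2) if $h_t<\kappa^{-3}$, then $h_s<\kappa^{-3}$ for all $s\ge t$.

Every nonincreasing positive base schedule bounded by $\Gamma$ qualifies, including rules that react to the trajectory. With $L=2$, one may prepend a linear warm-up that starts at or above $\kappa^{-3}$. The schedule of Fact 1 is admissible with $\omega=1$ and $\Gamma=2$.

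**Theorem 1.** *Fix $d\ge2$, parameters $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, and $\omega,\Gamma,L$ as above. There are constants $A_0,C,\kappa_0$, depending only on these quantities, such that the following holds. Let*

$$\kappa\ge\kappa_0,\qquad 0<\alpha\le\kappa^{-A_0},\qquad 0\le\epsilon_{\rm A}\le\alpha^2.$$

*Run Adam on $M_\kappa$ from $U_0=\alpha I$ with any admissible schedule. With probability at least $0.99$,*

$$\|U_tU_t^\top-M_\kappa\|\ge\frac1{2\kappa}\qquad\text{for all}\quad t\le\kappa\,e^{-C\sqrt{\log\kappa}}\,\min\Big\{\log\frac1\alpha,\ \kappa\Big\}. \tag{5}$$

The stabilizer may be zero. Any fixed positive stabilizer is also covered after a change of units. Indeed, multiplying $M$ by $s^2$, the initialization and rates by $s$, and $\epsilon_{\rm A}$ by $s^3$ multiplies the whole trajectory by $s$.

The next theorem needs no cap, regularity or randomness in the rates, and no small initialization. In exchange, the dimension grows.

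**Theorem 2.** *Let $\epsilon_{\rm A}=0$, and suppose that $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. There is a constant $C=C(\beta_1,\beta_2)$ with the following property. For every integer $T\ge1$ and every $\kappa\ge4$, some positive definite $M$ of norm one, condition number $\kappa$ and dimension $d\le C^T$ satisfies*

$$\|U_tU_t^\top-M\|>\tfrac1{10}\qquad\text{for all } t\le T. \tag{6}$$

*This holds for every Adam trajectory with $U_0=\alpha I$, $0<\alpha\le1$, and positive learning rates.*

Both theorems use structured targets. A plateau also occurs without that structure, although our bound on its length is much weaker.

**Proposition 1** (General frames). *Fix $\beta_1^2<\beta_2<1$ and $\Gamma>0$. Let $M\succeq0$ have second eigenvalue $\lambda_2>0$. Let $O\in\mathbb R^{d\times k}$ satisfy $\mathsf{sign}(MO)=xy^\top$ entrywise, with $x\in\{\pm1\}^d$ and $y\in\{\pm1\}^k$. For all but at most $d$ values of $\gamma_0\in(0,\Gamma]$, there are $c,\alpha_0>0$, depending on all these data, such that the following holds. If $U_0=\alpha O$, $0<\alpha\le\alpha_0$, $\epsilon_{\rm A}\le\alpha^2$ and all later rates lie in $[0,\Gamma]$, then*

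$$\|U_tU_t^\top-M\|\ge\lambda_2/2\qquad\text{for all } t\le c\sqrt{\log(1/\alpha)}.$$

For example, let $M=vv^\top+E$ and $\|O\|\le1$. The sign condition holds whenever $\|E\|<\min_i|v_i|\cdot\min_j|(O^\top v)_j|$. For a Haar-random frame $O$ and any $v$ without zero entries, its probability therefore tends to one as $\|E\|\to0$.

#### 2.1.2 Comparisons with other optimizers

By Fact 1, Muon gets below the error in (5) after $O_\mu(\log\kappa)$ iterations. It gets below the error in (6) after $O_\mu(1)$ iterations. Neither count depends on $\alpha$ or $d$.

From $\alpha I$, GD with stepsize $1/4$ acts on each eigenvalue $\lambda$ separately, through $u\mapsto u(1+(\lambda-u^2)/4)$. It gets below the error in (5) after $O(\kappa\log(1/\alpha))$ iterations. Thus, in the setting of Theorem 1 with $\alpha\ge e^{-\kappa}$, Adam improves on this count by at most a factor $\kappa^{o(1)}$.

GD's count is also dimension-free. Theorem 2 therefore cannot extend to the whole coordinatewise history class of Anonymous (2026), which contains GD. Its obstruction comes from Adam's normalization.

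#### 2.1.3 Intuition

**The first step has nearly rank one.** For the target (4), all entries of $G_0$ are negative. Adam moves them by almost the same amount, so $U_1$ lies within $O(\alpha)$ of a multiple of $P$. Afterwards, the leading mode supplies almost all of every second moment. All entries then share one effective stepsize $\theta_t$, and the small modes grow by at most a factor $1+O(\theta_t/\kappa)$ per step.

**The effective stepsize cannot become large.** If the leading mode converged, its second moment would decay and $\theta_t$ would grow. A large $\theta_t$, however, makes that mode unstable.

We turn this tension into a bound by arguing backward in time. Suppose $\theta_t>K$ for $n$ consecutive steps. The leading gradient is small throughout this unstable stretch, so it must have been roughly of size $K^{-n}$ when the stretch began. Just before the stretch, the second moment was at least an inverse polynomial in $\kappa$. Hence so was some gradient in the preceding $O(\log\kappa)$ steps. Random rate perturbations allow only polynomial contraction over that time, which forces $K^n\le\kappa^{O(1)}$.

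Taking $\log K$ and $n$ of order $\sqrt{\log\kappa}$ gives $\theta_t\le e^{O(\sqrt{\log\kappa})}$.

**Unrestricted rates.** For a sparse target, the cubic gradient triples the radius of the factor's support at each step. Adam moves each newly reached entry by an amount proportional to the learning rate, however small its gradient is. In Theorem 2, the number of such entries grows so quickly that a bounded final iterate forces the sum of all learning rates to be small.

### 2.2 Local initialization with dominant second moments

**Proposition 2.** *Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon_{\rm A}\ge0$ and $\Gamma,\delta,H>0$. For every $\kappa\ge4$ and $\varepsilon\in(0,1)$, there are a dimension $d=O(\sqrt\kappa(1+\log(1/\varepsilon)))$, a target $M\succ0$ of condition number $\kappa$, and an initialization with $\|U_0-M^{1/2}\|=\delta$, such that:*

*(a) For all Adam rates in $[0,\Gamma]$ and all $t<\frac{\sqrt\kappa}8\log\frac1\varepsilon$, we have $f(U_t)>\varepsilon f(U_0)/2000$. At these times, the root second moment of every entry exceeds $H\epsilon_{\rm A}$.*

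*(b) For every $\mu\in[0,1)$, Muon with a deterministic geometric schedule reaches $f(U_t)\le\varepsilon f(U_0)/2000$ in $O_\mu(\log(\kappa/\varepsilon))$ iterations.*

One may take $\delta\ll\Gamma$, so the cap does not prevent Adam from covering the distance to a solution. The norm of $M$ is chosen large in terms of the other parameters.

## 3 Discussion

Muon's advantage over Adam in matrix factorization survives when Adam's normalization is active, and it appears at the initializations covered by Muon's global guarantee. Under the conditions of Theorem 1, Adam retains essentially the whole plateau of GD.

Several limits remain. We do not prove an isotropic lower bound that is polynomial in $\kappa$ and holds for unrestricted learning rates in polynomial dimension. Theorem 1 restricts the schedule, and Theorem 2 uses a dimension exponential in the horizon. The proof of Theorem 1 also uses a constant leading eigenvector, exact symmetry and a small initialization. Its constants deteriorate as $\beta_2\to1$ or $\omega\to0$, so it is an asymptotic statement. All comparisons concern full-batch gradients and exact polar factors.

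## A Additional related work

Adam's dependence on the coordinate system is studied by Das et al. (2024), Xie et al. (2025) and Singh (2026). Plateaus of GD from small initialization are well understood (Li et al., 2021). Rhee et al. (2026) argue through calculations and experiments that Muon avoids them. Parviz et al. (2026) find empirically that the ranking of tuned Muon and AdamW depends on the factorization problem. Our worst-case results are consistent with that finding.

The idea that instability limits Adam's effective stepsize is the adaptive edge of stability observed by Cohen et al. (2022). Related oscillations and spikes are described by Ma et al. (2020). Lemma 3 proves a quantitative version for our instance, including momentum and trajectory-dependent rates.

Perturbing the schedule follows the spirit of smoothed analysis (Spielman & Teng, 2004). We take the use of fresh stepsize amplitudes for small-ball estimates from Anonymous (2026), where it serves to prove upper bounds. Proposition 2 modifies that paper's circulant construction and compactness argument, which build on the classical chain of Nesterov (2004).

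## B Analysis of the plateau (proof of Theorem 1)

**Proof route.** Sections B.1 and B.2 reduce the dynamics to one scalar mode and a small remainder. Section B.3 isolates all uses of randomness. Section B.4 bounds the effective stepsize, and Section B.5 concludes.

Throughout, constants depend only on $d,\beta_1,\beta_2,\omega,\Gamma,L$. We assume $\alpha\le\kappa^{-4}$ and take $\kappa$ sufficiently large. Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$, so that $U_t$, $\Psi_t$ and $h_t$ are $\mathcal F_t$-measurable.

### B.1 Two properties of the Adam direction

**Lemma 1.** *Suppose $\beta_1^2<\beta_2<1$. For all histories $x,y$, we have $|\widehat m_t(x)|\le C_\beta\|x\|_t$ and $|\psi_t(x)|\le C_\beta$. If $\|x\|_t+\epsilon_{\rm A}>0$, then also*

$$|\psi_t(x)-\psi_t(y)|\le\frac{2C_\beta\|x-y\|_t}{\|x\|_t+\epsilon_{\rm A}}.$$

*Proof.* Cauchy–Schwarz gives

$$|\widehat m_t(x)|\le\sum_j\beta_1^j|x_{t-j}|\le(1-\beta_1^2/\beta_2)^{-1/2}\Big(\sum_j\beta_2^jx_{t-j}^2\Big)^{1/2}\le C_\beta\|x\|_t.$$

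For the last claim, apply these bounds and the triangle inequality to the identity

$$\psi_t(x)-\psi_t(y)=\frac{\widehat m_t(x-y)+\psi_t(y)(\|y\|_t-\|x\|_t)}{\|x\|_t+\epsilon_{\rm A}}.\qquad\square$$

### B.2 Reduction to the leading mode

Symmetric circulant matrices commute, and they are closed under products and entrywise operations. Hence all $U_t$, $G_t$ and $\Psi_t$ are symmetric circulant. Write

$$U_t=u_tP+W_t,\qquad G_t=a_tP+H_t,\qquad PW_t=PH_t=0.$$

Then $a_t=u_t^3-u_t$ and $H_t=(W_t^2-\kappa^{-1}I)W_t$. Define

$$m_t=\widehat m_t(a),\qquad D_t=\|a\|_t+d\epsilon_{\rm A},\qquad \theta_t=\frac{d\,h_t}{D_t},\qquad w_t=\max_{s\le t}\|W_s\|_F.$$

We have $D_t>0$ because $a_0\neq0$ and $\beta_2>0$. We call $\theta_t$ the effective stepsize.

Define $R_t$ by $\Psi_t=(d/D_t)(m_tP+R_t)$, and put $n_t=m_t+\langle R_t,P\rangle$. Both are $\mathcal F_t$-measurable, and

$$u_{t+1}=u_t-(1+\omega\xi_t)\,\theta_tn_t. \tag{7}$$

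Each entry of $G_s$ is $a_s/d$ plus the corresponding entry of $H_s$, and $\psi_t(a/d)=m_t/D_t$. Apply Lemma 1 with $x=a/d$, then square and sum over entries. This gives $\|R_t\|_F\le2C_\beta\max_{s\le t}\|H_s\|_F$.

If $w_t^2\le1/\kappa$, then $\|H_s\|_F\le w_t/\kappa$ for $s\le t$. In that case,

$$|n_t-m_t|\le\frac{2C_\beta w_t}{\kappa},\qquad w_{t+1}\le\Big(1+\frac{4C_\beta\theta_t}{\kappa}\Big)w_t. \tag{8}$$

We record four more facts.

- From (2), $\|a\|_{t+1}^2\ge(\beta_2/2)\|a\|_t^2$. Together with (S1), this yields
$$\theta_{t+1}\le\Lambda\theta_t,\qquad\Lambda:=L\sqrt{2/\beta_2}. \tag{9}$$
- Both $|a_t|$ and $|m_t|$ are at most $C_\beta D_t$, so
$$|a_t|+|m_t|\le2C_\beta d\,\Gamma/\theta_t. \tag{10}$$
- With $p_t=1/\sum_{j=0}^{t+1}\beta_1^j$,
$$m_{t+1}=(1-p_t)m_t+p_ta_{t+1},\qquad1-\beta_1\le p_t\le\frac1{1+\beta_1}. \tag{11}$$
- Each step has Frobenius norm at most $2dC_\beta h_t$. Hence
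$$|a_t|\le\kappa^7\qquad\text{for } t\le\kappa^2. \tag{12}$$

**The first step.** Every entry of $G_0=\alpha(\alpha^2I-M_\kappa)$ is at most $-\alpha/(2d)$. Since $\epsilon_{\rm A}\le\alpha^2$, we have $\Psi_0=-dP+\Theta$, where the entries of $\Theta$ lie in $[0,2d\alpha]$. Therefore

$$u_1=\alpha+\gamma_0\big(d-\langle\Theta,P\rangle\big),\qquad w_1\le\alpha\sqrt d+4\Gamma d^2\alpha\le\kappa\alpha. \tag{13}$$

### B.3 A high-probability event

Call a time $t$ *quiet* if $|a_t|\le1/10$. The set $\mathcal I=\{u:|u^3-u|\le1/10\}$ consists of three intervals inside $[-1.1,1.1]$. On each of them, $|3u^2-1|\ge1/2$.

If $t+1$ is quiet and $n_t\ne0$, define

$$Y_t=\min\Big\{1,\frac{|m_{t+1}|}{\theta_t|n_t|}\Big\}.$$

Otherwise set $Y_t=1$. By construction,

$$Y_t\,\theta_t|n_t|\le|m_{t+1}|\qquad\text{whenever $t+1$ is quiet}. \tag{14}$$

Put $K=e^{\sqrt{\log\kappa}}$ and $N=\lceil23\log\kappa/\log(1/\beta_2)\rceil$.

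**Lemma 2.** *There is a constant $A_1>0$ such that the following event $\mathcal E$ has probability at least $0.99$:*

*(i) $\theta_1\le K$;*

*(ii) every product of at most $N+2$ consecutive $Y_t$, starting at an index at most $\kappa^2$, is at least $\kappa^{-A_1}$.*

*Proof.* For (i), equation (13) shows that $u_1$ is uniform on an interval of length at least $\omega dh_0/2$. Since $D_1\ge|a_1|/\sqrt2$, the event $\theta_1>K$ implies

$$|a_1|<\sqrt2\,dLh_0/K\le1/10.$$

For $x\le1/10$, the set $\{u:|u^3-u|\le x\}$ has length at most $12x$. So (i) fails with probability at most $34L/(\omega K)$.

For (ii), condition on $\mathcal F_t$ and suppose $n_t\neq0$. By (7), $u_{t+1}$ is uniform on an interval of length $\omega\theta_t|n_t|$. By (11), $m_{t+1}$ is a function of $u_{t+1}$ whose derivative has magnitude at least $(1-\beta_1)/2$ on $\mathcal I$. The part of $\mathcal I$ on which $|m_{t+1}|\le x$ thus has length at most $12x/(1-\beta_1)$. It follows that

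$$\mathbb P(Y_t\le y\mid\mathcal F_t)\le\frac{12y}{\omega(1-\beta_1)}\qquad(0<y<1).$$

This also holds when $n_t=0$. Integrating the tail gives

$$\mathbb E[Y_t^{-1/2}\mid\mathcal F_t]\le C_1:=1+\frac{12}{\omega(1-\beta_1)}.$$

Since $Y_t\le1$, it suffices to consider products of exactly $N+2$ factors. Repeated conditioning, Markov's inequality and a union bound show that (ii) fails with probability at most

$$(\kappa^2+1)\,C_1^{N+2}\kappa^{-A_1/2}.$$

Because $N=O(\log\kappa)$, this is at most $1/\kappa$ for a sufficiently large constant $A_1$. $\square$

### B.4 A bound on the effective stepsize

**Lemma 3** (Edge of stability). *There are constants $A_2\ge2$ and $C_4$ such that the following holds on $\mathcal E$. If $1\le t\le\kappa^2$, $h_t\ge\kappa^{-3}$ and $w_t\le\kappa^{-A_2}$, then*

$$\theta_t\le K_*:=e^{C_4\sqrt{\log\kappa}}.$$

*Proof.* **Step 1: a backward inequality.** Put $z_j=\min\{1,|a_j|+|m_j|\}$. We claim that, for a constant $C_2\ge1$,

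$$z_j\le C_2\,z_{j+1}/Y_j\qquad\text{whenever $j+1$ is quiet}. \tag{15}$$

This is immediate if $z_{j+1}=1$. Otherwise, (7) and (14) give $|u_{j+1}-u_j|\le2z_{j+1}/Y_j$. We have $|u_{j+1}|\le1.1$, and $u^3-u$ is $13$-Lipschitz on $[-2.1,2.1]$. Considering separately whether $|u_{j+1}-u_j|$ exceeds one, we obtain

$$\min\{1,|a_j|\}\le|a_{j+1}|+13|u_{j+1}-u_j|\le27z_{j+1}/Y_j.$$

If $\beta_1=0$, then $m_j=a_j$. If $\beta_1>0$, then (11) gives $|m_j|\le2z_{j+1}/\beta_1$. In both cases (15) follows.

Choose a constant $C_3$ with $C_2^{N+2}\le\kappa^{C_3}$, and set

$$A_2=2A_1+C_3+6,\qquad r=\lceil A_2\sqrt{\log\kappa}\,\rceil.$$

Then $K^r\ge\kappa^{A_2}$, and $r\le N$ for large $\kappa$. It suffices to prove $\theta_t\le K\Lambda^{r+1}$.

Suppose this fails. Let $s$ be the last index in $[1,t)$ with $\theta_s\le K$, which exists by Lemma 2(i). By (9), $t\ge s+r+2$. Hence $\theta_j>K$ for $s<j\le s+r+2$. By (10), all these times satisfy $|a_j|+|m_j|\le1/10$, and in particular they are quiet.

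**Step 2: the state just after $s$ is very small.** For $s<j\le s+r+1$, equations (8) and (14) give

$$|m_j|\le\kappa^{-A_2}+|n_j|\le\kappa^{-A_2}+\frac{|m_{j+1}|}{KY_j}.$$

Iterate backward from $|m_{s+r+2}|\le1$, and bound each product of the $Y_j$ by Lemma 2(ii). This yields

$$\max\{|m_{s+1}|,|m_{s+2}|\}\le\kappa^{A_1}\Big(\kappa^{-A_2}\sum_{i\ge0}K^{-i}+K^{-r}\Big)\le3\kappa^{A_1-A_2}.$$

By (11), $|a_{s+2}|\le(|m_{s+1}|+|m_{s+2}|)/(1-\beta_1)$. Therefore

$$z_{s+2}\le\frac{9\,\kappa^{A_1-A_2}}{1-\beta_1}. \tag{16}$$

**Step 3: a recent gradient was much larger.** Condition (S2) implies $h_s\ge\kappa^{-3}$. Since $\theta_s\le K$,

$$\|a\|_s\ge d\,(\kappa^{-3}/K-\alpha^2)\ge\kappa^{-4}.$$

Suppose that $|a_j|<\kappa^{-5}$ for all $j$ with $\max\{0,s-N\}\le j\le s$. Then (12) and the choice of $N$ would give

$$\|a\|_s^2\le\kappa^{-10}+\frac{\beta_2^N\kappa^{14}}{1-\beta_2}<\kappa^{-8},$$

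which is impossible. So the last index $\sigma\le s$ with $|a_\sigma|\ge\kappa^{-5}$ exists and satisfies $s-\sigma\le N$.

All times in $(\sigma,s+2]$ are quiet. Apply (15) along this interval, and use Lemma 2(ii) and (16):

$$\kappa^{-5}\le z_\sigma\le C_2^{N+2}\kappa^{A_1}z_{s+2}\le\frac{9\,\kappa^{-6}}{1-\beta_1}.$$

This is a contradiction for large $\kappa$. $\square$

### B.5 Completing the proof

Set $A_0=2A_2\ge4$ and

$$T=\frac{\kappa}{16C_\beta K_*}\min\Big\{\log\frac1\alpha,\kappa\Big\}\le\kappa^2.$$

Let $\tau$ be the first time with $h_\tau<\kappa^{-3}$, or $\infty$ if there is none. Work on $\mathcal E$. We claim that for $1\le t\le\min\{\tau,T\}$,

$$w_t\le\kappa\alpha\exp\Big(\frac{4C_\beta K_*(t-1)}\kappa\Big)\le\kappa\alpha^{3/4}\le\alpha^{1/2}\le\kappa^{-A_2}.$$

Only the first inequality needs proof, and (13) gives it at $t=1$. If it holds at some $t<\min\{\tau,T\}$, then Lemma 3 gives $\theta_t\le K_*$. Equation (8) then gives it at $t+1$. Also $w_0\le\kappa\alpha\le\kappa^{-A_2}$, which covers the case $\tau=0$.

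From time $\tau$ on, (S2) bounds each step by $2dC_\beta\kappa^{-3}$ in Frobenius norm. Thus, for all $t\le T$,

$$\|W_t\|\le\kappa^{-A_2}+2dC_\beta/\kappa\le(2\kappa)^{-1/2}.$$

Restricting the residual to the range of $I-P$ gives

$$\|U_tU_t^\top-M_\kappa\|\ge\kappa^{-1}-\|W_t\|^2\ge\frac1{2\kappa}.$$

Finally, $16C_\beta K_*\le e^{C\sqrt{\log\kappa}}$ for a suitable constant $C$. This proves (5). $\square$

## C Unrestricted learning rates (proof of Theorem 2)

### C.1 Hard instance

Put $R=1+C_\beta/(1-\beta_1)$. Choose an integer $D\ge2$ such that

$$q:=2^{-(D-1)/2}\le\frac1{12RC_\beta}.$$

On the group $(\mathbb Z/3^T\mathbb Z)^D$, let $Z$ be convolution with the indicator of $\{-1,0,1\}^D$. Then $Z$ is symmetric and $\|Z\|\le3^D$. Define

$$M_1=\tfrac12I+\frac{Z}{4\cdot3^D},\qquad M=\mathsf{diag}\{M_1,\,1,\,\kappa^{-1}\}.$$

The spectrum of $M_1$ lies in $[1/4,3/4]$. So $M$ has norm one, condition number $\kappa$ and dimension $3^{DT}+2$.

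Adam preserves the block structure. In the first block, $U_t$ is convolution with an even function $\varphi_t$. If $\nu$ is the kernel of $M_1$, the gradient in this block has kernel

$$g_t=\varphi_t*\varphi_t*\varphi_t-\nu*\varphi_t.$$

Every entry of $\Psi_t$ has magnitude at most $C_\beta$. This is Lemma 1 when $\beta_1^2<\beta_2$, and it is immediate for SignGD.

### C.2 Propagation of the boundary

For $1\le t\le T$, let $r_t=3^{t-1}$, and define a box and one of its faces by

$$Q_t=\{-r_t,\dots,r_t\}^D,\qquad F_t=\{x\in Q_t:x_1=r_t\}.$$

These boxes do not wrap around, since $2r_T+1\le3^T$.

**Lemma 4.** *For $0\le t<T$, both $g_t$ and $\varphi_{t+1}$ are supported in $Q_{t+1}$. Each is nonzero and of one sign throughout $F_{t+1}$. The entries on $F_{t+1}$ are zero up to time $t$, and step $t$ moves each of them by at least $(1-\beta_1)\gamma_t$.*

*Proof.* We use induction on $t$. The gradient $\alpha^3I-\alpha M_1$ has its kernel $g_0$ supported in $Q_1$, and $g_0$ is negative on $F_1$.

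For $t\ge1$, the induction hypothesis shows that $g_t$ is supported in $Q_{t+1}$. The term $\nu*\varphi_t$ vanishes on $F_{t+1}$ because $r_t+1<3r_t$. On that face, the triple convolution receives contributions only from triples in $F_t$. These contributions are nonzero and have a common sign. Each point receives at least one, because $F_t+F_t+F_t=F_{t+1}$. This proves the claims about $g_t$.

Entries outside $Q_{t+1}$ have zero gradient history and do not move. An entry on $F_{t+1}$ has history $(0,\dots,0,g)$ with $g\neq0$. By (2), its direction has the sign of $g$ and magnitude at least $1-\beta_1$. Since $\gamma_t>0$, the remaining claims follow. $\square$

### C.3 Iteration lower bound

Suppose the error is at most $1/10$ at some time $\tau\le T$. A diagonal entry of the first block of $U_\tau U_\tau^\top$ then gives

$$\sum_x\varphi_\tau(x)^2\le\tfrac34+\tfrac1{10}<1.$$

Fix $t<\tau$. Since $|F_{t+1}|=(2\cdot3^t+1)^{D-1}\ge q^{-2(t+1)}$, some $x\in F_{t+1}$ has $|\varphi_\tau(x)|\le q^{t+1}$. Write $S_t=\sum_{s=t}^{\tau-1}\gamma_s$. By Lemma 4,

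$$(1-\beta_1)\gamma_t-C_\beta S_{t+1}\le q^{t+1},\qquad\text{so}\qquad S_t\le R\,(S_{t+1}+q^{t+1}).$$

Iterating from $S_\tau=0$ gives

$$S_0\le\sum_{j\ge1}(Rq)^j\le2Rq\le\frac1{6C_\beta}.$$

The two scalar blocks both start at $\alpha$. At time $\tau$ they therefore differ by at most $2C_\beta S_0\le1/3$. On the other hand, the assumed accuracy forces one to have magnitude at least $\sqrt{0.9}$ and the other at most $\sqrt{0.35}$. Since $\sqrt{0.9}-\sqrt{0.35}>1/3$, this is a contradiction. $\square$

## D General frames (proof of Proposition 1)

Constants here depend on $M,O,\gamma_0,\Gamma,\beta_1,\beta_2$. Adam commutes with sign changes of columns, so we may assume $y=\mathbf 1$.

For small $\alpha$, the gradient $G_0=-\alpha MO+O(\alpha^3)$ has sign pattern $-x\mathbf 1^\top$, and its entries have magnitude at least $c\alpha$. Since $\epsilon_{\rm A}\le\alpha^2$,

$$U_1=\gamma_0x\mathbf 1^\top+O(\alpha),\qquad G_1=\gamma_0\,(kd\gamma_0^2x-Mx)\mathbf 1^\top+O(\alpha).$$

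Exclude the at most $d$ positive values of $\gamma_0$ for which $kd\gamma_0^2x-Mx$ has a zero entry. Then, at every time $t\ge1$, each entry has root second moment at least $c\beta_2^{t/2}$.

Let $\Delta_t$ be the largest distance between two columns of $U_s$, over $s\le t$. Then $\Delta_1\le C\alpha$. Steps are bounded, so $\|U_sU_s^\top-M\|\le C(1+t)^2$ for $s\le t$. Two columns of $G_s$ therefore differ by at most $C(1+t)^2\Delta_t$. Lemma 1 now gives, for $t\ge1$,

$$\Delta_{t+1}\le\big(1+C(1+t)^2\beta_2^{-t/2}\big)\Delta_t,\qquad\text{and hence}\qquad\Delta_t\le\alpha e^{C't^2}.$$

For $t\le\sqrt{\log(1/\alpha)/(2C')}$, the second singular value thus satisfies $\sigma_2(U_t)^2\le k\Delta_t^2\le k\alpha$. By Weyl's inequality, the error is at least $\lambda_2-k\alpha$, which is at least $\lambda_2/2$ for small $\alpha$. $\square$

## E The local separation (proof of Proposition 2)

### E.1 A common initialization

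Set

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad T_\varepsilon=\frac{\log(1/\varepsilon)}{2\log(1/q)},\quad N=\lceil T_\varepsilon\rceil,\quad R=\Big\lceil\frac{\log2}{\log(1/q)}\Big\rceil,\quad d=2(N+2R).$$

We have $2/\sqrt\kappa\le\log(1/q)\le4/\sqrt\kappa$. So $d$ has the stated order, and $T_\varepsilon\ge(\sqrt\kappa/8)\log(1/\varepsilon)$.

Let $\Pi$ be the cyclic shift, and put

$$A=\frac{\kappa+1}2I-\frac{\kappa-1}4(\Pi+\Pi^\top),\qquad S=(A/2)^{1/2}.$$

The extreme eigenvalues of $A$ are $1$ and $\kappa$, and $AP=P$. For a large scale $s$, define

$$M=s^2A/2,\qquad U_0=sS+X_0,\qquad X_0=\frac\delta2(A^{-1}+P).$$

Then $\|X_0\|=\delta$. The new ingredients, compared with Anonymous (2026), are the large scale and the term $P$. The latter gives every entry a nonzero second moment from the first step.

### E.2 A uniform quadratic limit

For symmetric circulant $X$,

$$\frac{\nabla f(sS+X)}{s^2}=AX+\frac{3SX^2}s+\frac{X^3}{s^2},\qquad\frac{f(sS+X)}{s^2}=\frac14\Big\|2SX+\frac{X^2}s\Big\|_F^2. \tag{17}$$

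Dividing the gradients and the stabilizer by $s^2$ leaves Adam unchanged. Since $AX_0=(\delta/2)(I+P)$, every entry of the normalized initial gradient is at least $\delta/(4d)$ for all $s$ above some $s_0$. Through time $N$, every normalized root second moment is therefore at least

$$\sqrt{(1-\beta_2)\beta_2^N}\;\frac{\delta}{4d}>0.$$

This exceeds $H\epsilon_{\rm A}/s^2$ for large $s$, which proves the second claim of (a).

It also shows that the errors $U_t-sS$, for $t\le N$, extend continuously to the compact parameter set

$$(1/s,\gamma_0,\dots,\gamma_{N-1})\in[0,1/s_0]\times[0,\Gamma]^N.$$

At $1/s=0$ they are the iterates $X_t$ of Adam with zero stabilizer on $\mathcal Q(X)=\frac12\langle X,AX\rangle$. By uniform continuity and (17),

$$f(U_t)/f(U_0)\longrightarrow\mathcal Q(X_t)/\mathcal Q(X_0)\qquad(s\to\infty), \tag{18}$$

uniformly over $t\le N$ and over all rate vectors. This uniformity also covers adaptively chosen rates.

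### E.3 The barrier for Adam

The initial gradient $AX_0$ is constant off the diagonal, and $A$ couples only neighboring cyclic diagonals. Entries with equal histories move equally. By induction, $X_t-X_0$ is constant on the diagonals at cyclic distance at least $t$, and $AX_t$ is constant at distance at least $t+1$.

Direct substitution, as in Anonymous (2026, Equation (370)), shows that the first column of $A^{-1}$ is

$$v_j=\frac{q^j+q^{d-j}}{\sqrt\kappa\,(1-q^d)},\qquad0\le j<d.$$

Let $x$ be the first column of $X_t$, where $t\le N$. For $t\le j<t+R$, the common displacement cancels in the difference

$$x_j-x_{j+R}=\frac\delta2\cdot\frac{(1-q^R)(q^j-q^{d-j-R})}{\sqrt\kappa\,(1-q^d)}\ge\frac\delta2\cdot\frac{q^j}{4\sqrt\kappa}.$$

Here we used $q^R\le1/2$ and $d-2j-R\ge R$. These $R$ pairs of indices are disjoint. Using $A\succeq I$ and $\sqrt\kappa(1-q^2)\le4$, we obtain

$$\mathcal Q(X_t)\ge\frac d2\sum_{j=t}^{t+R-1}\frac{(x_j-x_{j+R})^2}2\ge\frac{\delta^2}4\cdot\frac{3d\,q^{2t}}{1024\sqrt\kappa}.$$

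Since $1\le\operatorname{tr}A^{-1}=dv_0\le2d/\sqrt\kappa$, we also have

$$\mathcal Q(X_0)=\frac{\delta^2}8(\operatorname{tr}A^{-1}+3)\le\frac{\delta^2}4\cdot\frac{4d}{\sqrt\kappa}.$$

Hence $\mathcal Q(X_t)/\mathcal Q(X_0)\ge3q^{2t}/4096>3\varepsilon/4096$ for $t<T_\varepsilon$. Because $3/4096>1/2000$, the limit (18) proves (a) for large $s$.

### E.4 Contraction for Muon

We use Proposition 3 and Lemma 28 of Anonymous (2026), which give the following statement. Suppose $U_0-M^{1/2}$ is symmetric, commutes with $M$, and has norm at most $\delta\le\lambda_{\min}(M)^{1/2}/4$. Set $\rho=(4+\mu)/5$ and $\eta_t=(1-\rho)\delta\rho^t$. Then Muon stays in a common eigenbasis of $U_0$ and $M$, and $\|U_t-M^{1/2}\|\le\delta\rho^t$ for all $t$.

These hypotheses hold for large $s$. Let $b_i$ and $e_{i,t}$ be the eigenvalues of $M^{1/2}$ and $U_t-M^{1/2}$ in the common basis. Then

$$f(U_t)=\tfrac14\sum_ie_{i,t}^2(2b_i+e_{i,t})^2,\qquad e_{i,0}\ge\frac\delta{2\kappa},\qquad|e_{i,t}|\le\delta\rho^t\le\frac{b_i}4.$$

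Comparing the sums term by term gives

$$\frac{f(U_t)}{f(U_0)}\le(9/8)^2(2\kappa\rho^t)^2\le6\kappa^2\rho^{2t}.$$

This proves (b). $\square$
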